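\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\LR}{\mathrm{LR}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Mean-variance reinsurance with heterogeneous beliefs:\\ a short proof of the form of the optimal contract}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Guo, Han and Wang (2025), which describes by six formulas the optimal incentive compatible reinsurance contract of a mean-variance insurer whose beliefs differ from those of the reinsurer. The original proof derives an implicit first-order condition and follows the sign changes of an auxiliary integral in each of the six cases. We use one truncation instead. Any function with slopes in $[0,1]$ that lies between a contract and the unconstrained pointwise optimum can be truncated to a feasible contract, and the new contract is strictly better unless it equals the old one. The six formulas are the truncations of a line of slope one, of the pointwise optimum itself, and of a constant. The proof is self-contained, and it needs neither differentiability of the claim distribution nor finite variation of the likelihood ratio.
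\end{abstract}

\section{Introduction}

\subsection{Background}
The design of a reinsurance contract depends on how the two parties assess the claims. When they agree on the claim distribution and the premium follows the expected value principle, a mean-variance insurer buys excess-of-loss cover. When they disagree, the insurer would like to concentrate the cover on those claim sizes that the reinsurer regards as comparatively unlikely. The resulting indemnity may decrease with the claim, or grow faster than it, and either feature rewards misreporting. The incentive compatibility constraint excludes both by keeping the slope of the indemnity between zero and one.

\subsection{Research Motivation and Problem Statement}
\citet{GHW25} study this problem in continuous time. They reduce the search for a time-consistent strategy to a quadratic minimization over indemnity functions at each date. Their main result, Theorem~2, splits the range of claims into finitely many intervals and gives a parametric form of the minimizer on each. Its proof first expresses the derivative of the minimizer through the sign of a tail integral, which itself depends on the minimizer. It then determines how that integral can cross zero in six cases, one of which has four subcases. Our aim is to obtain all six forms from a single elementary comparison.

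\subsection{Literature Review}
Optimization through the derivative of the contract, known as the marginal indemnity function, was developed by \citet{A15} and \citet{ZWTA16}. \citet{BJ22} apply it under the mean-variance criterion. Belief heterogeneity and incentive compatibility are studied together by \citet{C19} and \citet{CZ20}. The static results closest to the theorem considered here are those of \citet{GJR23}, who partition the range of losses and use marginal indemnities on each piece for a prudent decision maker, and of \citet{CJZ23}, who pass from an implicit characterization to a parametric form under mean-variance preferences. Marginal analysis is also the tool in the recent work of \citet{HL26} and \citet{HLW26} on other criteria.

The idea of replacing an arbitrary contract by a better one of simple shape is also well established; see \citet{O69}, \citet{C10} and \citet{CT11}. In particular, \citet{M24} develop a piecewise modification method for maximizing the Lundberg exponent under heterogeneous beliefs.\footnote{We rely on \citet{HLW26} for this description of \citet{M24}, and on the published abstracts for the methods of \citet{GJR23} and \citet{CJZ23}. Our detailed comparison is with the proof in \citet{GHW25}, the only proof of their theorem known to us.} Our proof belongs to this second tradition. The two bounds at which we truncate are the monotone analogues of the extremal Lipschitz extensions of \citet{M34}, and truncation is a familiar way to impose bounds in isotonic least squares; see, e.g., \citet{FM10}. The model, the pointwise optimum, the partition and the six formulas are taken from \citet{GHW25}.

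\subsection{Main Contributions}
Our contribution is the proof. One inequality (Lemma~\ref{lem:trunc}) covers every interval of the partition, whatever its type and whether or not it is bounded. The only other ingredient is that a constant can be placed between an increasing and a decreasing function (Lemma~\ref{lem:const}). We use no first-order condition, never differentiate the contract, and locate no crossing points. The argument yields the full theorem, for every value of the Lagrange multiplier, under weaker hypotheses. We also observe that the multiplier relevant to the dynamic problem can be taken equal to one.

\subsection{Organization of the Paper}
Section~\ref{sec:2} states the optimization problem. Section~\ref{sec:3} presents the two lemmas and the main theorem. Section~\ref{sec:4} applies the theorem to two distortion premiums, and Section~\ref{sec:5} concludes. All proofs are in the appendix.

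\section{Formulation of problem}\label{sec:2}
Throughout, ``increasing'', ``decreasing'' and ``between'' are meant in the weak sense. A function lies \emph{between} $p$ and $q$ if it is at least $\min\{p,q\}$ and at most $\max\{p,q\}$ at every point; the order of $p$ and $q$ may change from point to point.

A claim $Y\geq0$ has distribution function $F$ under the insurer's probability $\P$ and $F^{\Q}$ under the reinsurer's probability $\Q$. We write $\E$ for expectation under $\P$, and assume $\E[Y^2]<\infty$ and $\E^{\Q}[Y]<\infty$. The likelihood ratio is a Borel function $\LR$, possibly taking the value $\infty$, such that
\begin{equation}\label{eq:LR}
\Q\bigl(Y\in E\cap\{\LR<\infty\}\bigr)=\int_E\LR(y)\dd F(y)\qquad\text{for all Borel sets }E.
\end{equation}
Atoms are allowed, and $\Q$ need not be absolutely continuous with respect to $\P$.

A real function $f$ on an interval \emph{has slopes in $[0,1]$} if both $f(y)$ and $y-f(y)$ are increasing. This property is preserved by pointwise maxima and minima. The incentive compatible indemnity functions form the set
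\[
\mathcal C=\{I:[0,\infty)\to\R\mid I(0)=0,\ I\text{ has slopes in }[0,1]\}.
\]
Each $I\in\mathcal C$ is $1$-Lipschitz and satisfies $0\leq I(y)\leq y$.

In the model of \citet{GHW25}, claims arrive according to a Poisson process of unit rate, the surplus earns interest at rate $r$, and the contract $I$ costs $(1+\theta)\E^{\Q}[I(Y)]$ per unit of time, where $\theta\geq0$. The insurer evaluates the surplus at time $T$ by its mean minus $\gamma/2$ times its variance, where $\gamma>0$. Fix $t\in[0,T]$, suppress it from the notation, and put $\kappa=\gamma e^{r(T-t)}>0$. Their extended Hamilton--Jacobi--Bellman system selects the contract at time $t$ by minimizing
\[
H(I)=(1+\theta)\E^{\Q}[I(Y)]+\E[Y-I(Y)]+\frac{\kappa}{2}\E[(Y-I(Y))^2]
\]
over $\mathcal C$. The dynamics serve only as motivation here, since their main theorem concerns the following problem, in which $\lambda$ is a Lagrange multiplier for the expected indemnity.

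\begin{problem}\label{pro:1}
Given $\lambda\in\R$, minimize over $I\in\mathcal C$ the functional
\[
G_\lambda(I)=(1+\theta)\E^{\Q}[I(Y)]+\frac{\kappa}{2}\E[I(Y)^2]-\kappa\E[YI(Y)]-\lambda\E[I(Y)].
\]
\end{problem}

\begin{remark}\label{rem:one}
Expanding the square gives $H(I)=G_1(I)+\E[Y]+\frac{\kappa}{2}\E[Y^2]$. Minimizing $H$ is therefore the case $\lambda=1$ of Problem~\ref{pro:1}, and requires no duality argument and no search over $\lambda$.
\end{remark}

\section{Optimal reinsurance under the mean-variance criterion}\label{sec:3}

\subsection{The optimal contract and its existence}
We first record a standard fact, which allows us to speak of \emph{the} optimal contract.

\begin{proposition}\label{prop:exist}
Problem~\ref{pro:1} has a solution. If $F$ is strictly increasing on $[0,\infty)$, the solution is unique.
\end{proposition}

\subsection{The form of the optimal contract}
Without any constraint, the best indemnity for a claim of size $y$ would be
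\[
\phi_\lambda(y)=y+\frac{\lambda-(1+\theta)\LR(y)}{\kappa}.
\]

\begin{assumption}\label{ass}
There are points $0=y_0<y_1<\dots<y_m<y_{m+1}=\infty$ and labels $j_1,\dots,j_{m+1}\in\{1,2,3\}$ such that, on each open interval $(y_{i-1},y_i)$, the function $\LR$ is finite and
\[
\begin{cases}
y-\phi_\lambda(y)\text{ is decreasing}, & \text{if }j_i=1,\\
\phi_\lambda\text{ has slopes in }[0,1], & \text{if }j_i=2,\\
\phi_\lambda\text{ is decreasing}, & \text{if }j_i=3.
\end{cases}
\]
\end{assumption}

\citet{GHW25} assume that $\LR$ has finite variation, that $\LR$ and $F$ are differentiable outside a finite set, and that this set extends to a finite partition on whose open intervals $\phi_\lambda'>1$, $\phi_\lambda'\in[0,1]$ or $\phi_\lambda'<0$. These intervals receive the labels $1$, $2$ and $3$, respectively. By the mean value theorem, their hypotheses imply Assumption~\ref{ass} with the same partition and the same labels.

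We will change a contract on one interval at a time. Let $0\leq a<b\leq\infty$ and $I\in\mathcal C$, and define
\begin{equation}\label{eq:bounds}
\ell_I(y)=\max\{I(a),\,I(b)+y-b\},\qquad u_I(y)=\min\{I(a)+y-a,\,I(b)\}.
\end{equation}
\emph{When $b=\infty$, every entry of a maximum or minimum that depends on $b$ is omitted.} Since $I$ has slopes in $[0,1]$, we have $\ell_I\leq I\leq u_I$ on $(a,b)$, and the three functions agree at each finite endpoint. For $\ell\leq u$, write
\[
[z]_\ell^u=\min\{\max\{z,\ell\},u\}
\]
for the truncation of $z$, that is, the point of $[\ell,u]$ nearest to $z$.

\begin{lemma}\label{lem:trunc}
Let $I\in\mathcal C$, and let $\LR$ be finite on $(a,b)$. Suppose that $\psi:(a,b)\to\R$ has slopes in $[0,1]$ and lies between $I$ and $\phi_\lambda$. Set $J=[\psi]_{\ell_I}^{u_I}$ on $(a,b)$ and $J=I$ elsewhere. Then $J\in\mathcal C$ and
\begin{equation}\label{eq:gain}
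G_\lambda(I)-G_\lambda(J)\geq\frac{\kappa}{2}\,\E\bigl[(I(Y)-J(Y))^2\bigr].
\end{equation}
\end{lemma}

On an interval with label $2$ we may take $\psi=\phi_\lambda$. The next lemma supplies $\psi$ for the other two labels.

\begin{lemma}\label{lem:const}
If $p$ is an increasing and $q$ a decreasing real function on $(a,b)$, then some real constant lies between $p$ and $q$.
\end{lemma}

These two lemmas give the main theorem, which contains Theorem~2 of \citet{GHW25}. Write $Z_{(s,s']}(y)=(y-s)_+-(y-s')_+$.

\begin{theorem}\label{thm:form}
Suppose that Assumption~\ref{ass} holds and that $F$ is strictly increasing on $[0,\infty)$. Let $I^*$ solve Problem~\ref{pro:1}. On $[y_m,\infty)$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $j_{m+1}=1$, there is $s\in[y_m,\infty)$ with $I^*(y)=I^*(y_m)+(y-s)_+$.
\item If $j_{m+1}=2$, we have $I^*(y)=\min\{I^*(y_m)+y-y_m,\ \max\{I^*(y_m),\phi_\lambda(y)\}\}$.
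\item If $j_{m+1}=3$, there is $s\in[y_m,\infty)$ with $I^*(y)=I^*(y_m)+Z_{(y_m,s]}(y)$.
\end{enumerate}
For $1\leq i\leq m$, put $\Delta_i=I^*(y_i)-I^*(y_{i-1})$. On $[y_{i-1},y_i)$, the following statements hold.
\begin{enumerate}[label=(\roman*),resume]
\item If $j_i=1$, there is $s_i\in[y_{i-1},y_i]$ with $I^*(y)=I^*(y_{i-1})+Z_{(s_i,\,s_i+\Delta_i]}(y)$.
\item If $j_i=2$, we have
\[
I^*(y)=\min\bigl\{\max\{\phi_\lambda(y),\,I^*(y_i)+y-y_i,\,I^*(y_{i-1})\},\ I^*(y_{i-1})+y-y_{i-1},\ I^*(y_i)\bigr\}.
\]
\item If $j_i=3$, there is $s_i\in[y_{i-1},y_i]$ with
\[
I^*(y)=I^*(y_{i-1})+y-y_{i-1}-Z_{(s_i,\,s_i+y_i-y_{i-1}-\Delta_i]}(y).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The proof uses the optimality of $I^*$ and the strict monotonicity of $F$ only to conclude that truncation leaves $I^*$ unchanged. For arbitrary $F$ and $I\in\mathcal C$, the same truncations, made on the intervals of Assumption~\ref{ass} in turn, produce a contract of the form (i)--(vi) that agrees with $I$ at $y_0,\dots,y_m$ and is at least as good as $I$. Thus some minimizer has this form even when $F$ has flat parts.
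\end{remark}

\section{Optimal reinsurance for two forms of belief heterogeneity}\label{sec:4}
We illustrate the weaker hypotheses and Remark~\ref{rem:one} with two examples from Section~4 of \citet{GHW25}. Let $F$ be continuous and strictly increasing on $[0,\infty)$ with $F(0)=0$. Fix $\alpha\in(0,1)$ and define $v$ by $F(v)=1-\alpha$. Pricing by Value at Risk (VaR) corresponds to $\Q(Y=v)=1$, with $\LR(v)=\infty$ and $\LR=0$ elsewhere. Pricing by Expected Shortfall (ES) corresponds to $\LR=0$ on $[0,v)$ and $\LR=1/\alpha$ on $[v,\infty)$.

\begin{proposition}\label{prop:special}
In both cases, the minimizer of $H$ is $I^*(y)=\min\{y,w\}+(y-d)_+$ for some $w\in[0,v]$, where
\[
d=v\quad\text{for VaR},\qquad d=\max\Bigl\{v,\ w+\frac{1+\theta-\alpha}{\alpha\kappa}\Bigr\}\quad\text{for ES}.
\]
\end{proposition}

Both shapes were found by \citet{GHW25}. Here the VaR case needs no separate treatment of the singular measure $\Q$. In the ES case, the formula for $d$ reduces their two free parameters to one.

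\section{Conclusion}\label{sec:5}
The six forms of the optimal contract have a common explanation. On each interval of the partition, the values of the contract at the endpoints determine a lower and an upper bound, and an optimal contract cannot be moved toward $\phi_\lambda$ within these bounds. It is therefore the truncation of a line of slope one where $\phi_\lambda$ rises too fast, of $\phi_\lambda$ where its slope is feasible, and of a constant where $\phi_\lambda$ falls.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
By the Arzel\`a--Ascoli theorem, a minimizing sequence has a subsequence converging locally uniformly to a member of $\mathcal C$. Since $0\leq I(y)\leq y$ for all $I\in\mathcal C$, dominated convergence shows that the limit is a minimizer. If $I_1$ and $I_2$ are minimizers, then
\[
0\geq G_\lambda(I_1)+G_\lambda(I_2)-2G_\lambda\Bigl(\frac{I_1+I_2}{2}\Bigr)=\frac{\kappa}{4}\E\bigl[(I_1(Y)-I_2(Y))^2\bigr].
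\]
When $F$ is strictly increasing, every nonempty open subinterval of $[0,\infty)$ has positive probability, so the continuous functions $I_1$ and $I_2$ coincide.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
The functions $\psi$, $\ell_I$ and $u_I$ have slopes in $[0,1]$ on $(a,b)$, and hence so does $J$. Moreover, $\ell_I\leq J\leq u_I$ there, and both bounds agree with $I$ at each finite endpoint. Thus $J$ joins $I$ continuously, and $J\in\mathcal C$.

On $(a,b)$ we have $\ell_I\leq I\leq u_I$, so the truncation $J$ lies between $I$ and $\psi$, and hence between $I$ and $\phi_\lambda$. This means that $(I-J)(J-\phi_\lambda)\geq0$. Since $J=I$ outside $(a,b)$, and $\mathrm dF^{\Q}=\LR\dd F$ on $(a,b)$ by \eqref{eq:LR}, we obtain
\begin{align*}
G_\lambda(I)-G_\lambda(J)
&=\int_{(a,b)}(I-J)\Bigl((1+\theta)\LR+\frac{\kappa}{2}(I+J)-\kappa y-\lambda\Bigr)\dd F\\
&=\frac{\kappa}{2}\int_{(a,b)}(I-J)^2\dd F+\kappa\int_{(a,b)}(I-J)(J-\phi_\lambda)\dd F.
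\end{align*}
All integrals are finite because $\E[Y^2]$ and $\E^{\Q}[Y]$ are finite. The last one is nonnegative, which proves \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
For all $x,y\in(a,b)$ we have $\min\{p(x),q(x)\}\leq\max\{p(y),q(y)\}$, because $p(x)\leq p(y)$ if $x\leq y$, and $q(x)\leq q(y)$ otherwise. Hence $\sup_x\min\{p(x),q(x)\}$ is finite and lies between $p$ and $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:form}]
Write $I=I^*$ and $(a,b)=(y_{i-1},y_i)$, where $1\leq i\leq m+1$. At $y=a$, each of the stated formulas gives $I(a)$, whatever the value of $\phi_\lambda(a)$. We may therefore work on $(a,b)$. Choose $\psi$ as follows.
\begin{itemize}
\item If $j_i=1$, Lemma~\ref{lem:const} gives a constant $k$ between $y-I(y)$ and $y-\phi_\lambda(y)$. Take $\psi(y)=y-k$.
\item If $j_i=2$, take $\psi=\phi_\lambda$.
\item If $j_i=3$, Lemma~\ref{lem:const} gives a constant $k$ between $I$ and $\phi_\lambda$. Take $\psi=k$.
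\end{itemize}
In each case $\psi$ has slopes in $[0,1]$ and lies between $I$ and $\phi_\lambda$. Since $I$ is optimal, the contract $J$ of Lemma~\ref{lem:trunc} satisfies $J(Y)=I(Y)$ almost surely under $\P$. Both functions are continuous and $F$ is strictly increasing, so $J=I$. That is,
\begin{equation}\label{eq:main}
I=[\psi]_{\ell_I}^{u_I}\qquad\text{on }(a,b).
\end{equation}

It remains to write out \eqref{eq:main}. For $j_i=2$, it is exactly (ii) or (v).

For $j_i=1$, put $\Delta=I(b)-I(a)$ when $b<\infty$, and let
\[
\sigma=\min\{k+I(a),\,b-\Delta\},\qquad s=\max\{a,\sigma\}.
\]
As in \eqref{eq:bounds}, entries involving $\Delta$ are omitted when $b=\infty$. Then $s$ is finite, $a\leq s\leq b$, and $\max\{y-k,\ell_I(y)\}=I(a)+(y-\sigma)_+$. Hence
\begin{equation}\label{eq:line}
[y-k]_{\ell_I(y)}^{u_I(y)}=I(a)+\min\{(y-\sigma)_+,\,y-a,\,\Delta\}=I(a)+\min\{(y-s)_+,\,\Delta\}.
\end{equation}
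This is (i) when $b=\infty$. It is (iv) when $b<\infty$, since $\min\{(y-s)_+,\Delta\}=Z_{(s,s+\Delta]}(y)$.

For $j_i=3$, consider the retention $R(y)=y-I(y)$, which belongs to $\mathcal C$. By \eqref{eq:bounds}, we have $\ell_R(y)=y-u_I(y)$ and $u_R(y)=y-\ell_I(y)$, so \eqref{eq:main} reads $R(y)=[y-k]_{\ell_R(y)}^{u_R(y)}$. The identity \eqref{eq:line} holds for any member of $\mathcal C$. Applied to $R$, it gives a finite $s$ with $a\leq s\leq b$ such that
\[
I(y)=y-R(y)=I(a)+y-a-\min\{(y-s)_+,\ b-a-I(b)+I(a)\}.
\]
This is (iii) when $b=\infty$ and (vi) when $b<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:special}]
By Remark~\ref{rem:one} we take $\lambda=1$. Assumption~\ref{ass} holds with $m=1$, $y_1=v$ and $j_1=j_2=2$. Put $w=I^*(v)\in[0,v]$. On $(0,v)$ we have $\phi_1(y)=y+1/\kappa>y$, so part (v) of Theorem~\ref{thm:form} gives $I^*(y)=\min\{y,w\}$. On $(v,\infty)$ we have $\phi_1(y)=y-\delta$, where $\delta=-1/\kappa$ for VaR and $\delta=(1+\theta-\alpha)/(\alpha\kappa)$ for ES. Part (ii) then gives $I^*(y)=w+(y-\max\{v,w+\delta\})_+$. For VaR, $w+\delta<v$, so the maximum equals $v$.
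\end{proof}

\begin{thebibliography}{99}

\bibitem[Assa(2015)]{A15}
Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. \emph{Insurance: Mathematics and Economics}, 61, 70--75.

\bibitem[Boonen and Jiang(2022)]{BJ22}
Boonen, T. J. and Jiang, W. (2022). Mean-variance insurance design with counterparty risk and incentive compatibility. \emph{ASTIN Bulletin}, 52(2), 645--667.

\bibitem[Chen et~al.(2023)]{CJZ23}
Chen, Y., Jiang, W. and Zhang, Y. (2023). Mean-variance insurance design under heterogeneous beliefs. \emph{Journal of Risk}.

\bibitem[Cheung(2010)]{C10}
Cheung, K. C. (2010). Optimal reinsurance revisited: a geometric approach. \emph{ASTIN Bulletin}, 40(1).

\bibitem[Chi(2019)]{C19}
Chi, Y. (2019). On the optimality of a straight deductible under belief heterogeneity. \emph{ASTIN Bulletin}, 49(1), 243--262.

\bibitem[Chi and Tan(2011)]{CT11}
Chi, Y. and Tan, K. S. (2011). Optimal reinsurance under VaR and CVaR risk measures: a simplified approach. \emph{ASTIN Bulletin}, 41(2), 487--509.

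\bibitem[Chi and Zhuang(2020)]{CZ20}
Chi, Y. and Zhuang, S. C. (2020). Optimal insurance with belief heterogeneity and incentive compatibility. \emph{Insurance: Mathematics and Economics}, 92, 104--114.

\bibitem[Fang and Meinshausen(2010)]{FM10}
Fang, Z. and Meinshausen, N. (2010). LASSO ISOtone for high dimensional additive isotonic regression. arXiv:1006.2940.

\bibitem[Ghossoub et~al.(2023)]{GJR23}
Ghossoub, M., Jiang, W. and Ren, J. (2023). Optimal insurance for a prudent decision maker under heterogeneous beliefs. \emph{European Actuarial Journal}, 13(2), 703--730.

\bibitem[Guo et~al.(2025)]{GHW25}
Guo, J., Han, X. and Wang, H. (2025). Dynamic reinsurance design with heterogeneous beliefs under the mean-variance framework. arXiv:2502.05474. We refer to the version in which Theorem~2 is stated under Assumptions~1--3.

\bibitem[Han and Li(2026)]{HL26}
Han, X. and Li, J. (2026). Optimal insurance with background risk under monotone mean-variance preferences. arXiv:2612.21517.

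\bibitem[Han et~al.(2026)]{HLW26}
Han, X., Lin, L. and Wang, J. (2026). Optimal insurance design with expectiles and heterogeneous beliefs. arXiv:2612.23867.

\bibitem[McShane(1934)]{M34}
McShane, E. J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40(12), 837--842.

\bibitem[Meng et~al.(2024)]{M24}
Meng et al. (2024). Work on Lundberg exponent maximization under heterogeneous beliefs, as cited in Section~1 of \citet{GHW25} and Section~1 of \citet{HLW26}.

\bibitem[Ohlin(1969)]{O69}
Ohlin, J. (1969). On a class of measures of dispersion with application to optimal reinsurance. \emph{ASTIN Bulletin}, 5(2), 249--266.

\bibitem[Zhuang et~al.(2016)]{ZWTA16}
Zhuang, S. C., Weng, C., Tan, K. S. and Assa, H. (2016). Marginal indemnification function formulation for optimal reinsurance. \emph{Insurance: Mathematics and Economics}, 67, 65--76.

\end{thebibliography}

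\end{document}
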